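\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\Cc}{C_{\mathrm{cat}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The catalytic capacity of the binary skew-symmetric broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The catalytic capacity of a symmetric two receiver broadcast channel is the most that it can add to the sum capacity of another symmetric broadcast channel used in parallel. We determine it for the binary skew-symmetric channel, for every crossover probability in $(0,1)$. It equals a single-letter outer bound with one auxiliary receiver, which at crossover probability $1/2$ is $0.3693$ bits to within $10^{-4}$. We also prove that the sum capacity of the channel used alone is strictly smaller.
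\end{abstract}

\section{Introduction}

Nair \cite{nai08} put the usual converse for the broadcast channel in the rectangular form $R_1\le I(U;Y|W_1)$, $R_2\le I(V;Z|W_2)$. Here $W_1$ and $W_2$ stand for what the two receivers see in other channel uses, and the auxiliaries obey a list of constraints. This reads like a coding theorem for receivers with side information. We ask whether a bound of this shape can be attained if the side information is supplied by a second channel, which is charged its full capacity.

All broadcast channels here are discrete and memoryless. Call $T:X\to(Y,Z)$ \emph{symmetric} if there is an involution $x\mapsto\bar x$ of its inputs such that $Y$ given $x$ has the law of $Z$ given $\bar x$. Let $C(T)$ be the sum capacity. The \emph{catalytic capacity} of a symmetric $T$ is
\[
\Cc(T)=\sup_{T'\ \mathrm{symmetric}}\ \bigl[C(T\times T')-C(T')\bigr].
\]
This is a potential capacity in the sense of Winter and Yang \cite{wy16}. Symmetry removes the known gain \cite{ggny14} that comes from balancing the common layer across two components.

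The binary skew-symmetric channel $T_\theta$ has input $X\in\{-1,1\}$ and $\bar x=-x$. If $X=-1$ then $Z=-1$ with probability $\theta$. In all other cases $Z=1$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $J$ be the single-letter expression in \eqref{eq:J}. For every $\theta\in(0,1)$,
\[
C(T_\theta)<\Cc(T_\theta)=J(T_\theta).
\]
Moreover $0.3692<J(T_{1/2})<0.3694$ bits.
\end{theorem}

The channel $T_{1/2}$ goes back to Hajek and Pursley \cite{hp79} and is the standard test case for broadcast bounds. Marton's inner bound \cite{mar79} gives the sum rate $0.3616$, and the outer bound of \cite{nae07} gives $0.3726$; see \cite{gjnw13}. Auxiliary receivers \cite{gn22,gln} lower the latter to about $0.3693$. We do not claim a numerical improvement on that figure. Theorem \ref{th:main} shows that this many bits can really be sent, provided that a suitable channel runs alongside.

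Marton's bound is now known to be suboptimal in general \cite{hll26}, and the capacity formula of \cite{ss26} has auxiliaries of unbounded size. For binary inputs the optimality of Marton's bound is open. The proposed route has been to remove one binary component at a time from a product, and Nair \cite{nai20} proved the local form of this step. By Theorem \ref{th:main}, no argument that removes $T_{1/2}$ from an arbitrary partner can give a bound below $0.3692$.

The proof rests on two general results. Section \ref{se:par} takes any ``mirrored'' and ``nested'' auxiliaries and builds a partner that attains their value. Its main step is a converse for the partner at all block lengths. Section \ref{se:alone} shows that, under a first-order flatness condition, a channel used alone cannot meet the bound unless $W_1=W_2$ is optimal in it. Section \ref{se:bssc} shows that the optimal auxiliaries of $T_\theta$ are nested but have $W_1\neq W_2$.

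\section{Two receiver broadcast channel used with a partner}\label{se:par}

Logarithms are natural unless bits are mentioned. Put
\[
m(W,U,V;Y,Z)=\tfrac12I(W;Y)+\tfrac12I(W;Z)+I(U;Y|W)+I(V;Z|W)-I(U;V|W),
\]
and let $M(T)$ be its supremum over $(W,U,V)\to X\to(Y,Z)$. For symmetric $T$, time sharing with the mirror image equalizes the first two terms, so $M(T)$ is achievable \cite{mar79}. Together with Fano's inequality this gives $C(T)=\lim_n M(T^n)/n$.

An \emph{auxiliary receiver} $K$ is any channel from $X$ with finitely many outputs. We also allow mixtures whose index is revealed to the receiver, written for instance as $(1-t)K+tY$. The index may range over a continuum, in which case mutual informations are averaged over it.

A \emph{tuple} $a$ is a finite distribution $p(x)p(u,w_1|x)p(v,w_2|x)$. With $K$ generated from $X$ alone, define
\[
r_1(K)=\tfrac12I(W_1;K)+I(U;K|W_1),\qquad r_2(K)=\tfrac12I(W_2;K)+I(V;K|W_2),
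\]
\[
R(a,K)=r_1(Y)+r_2(Z)-\bigl[r_1(K)+r_2(K)-I(X;K)\bigr],
\]
\begin{equation}\label{eq:J}
J_K=\sup_aR(a,K),\qquad J(T)=\inf_KJ_K .
\end{equation}
The bound $C(T)\le J_K$ is of the type introduced by Gohari and Nair \cite{gn22}, and we do not claim it as new.

It is convenient to describe tuples by their posteriors. Let $I_K(q)$ be the mutual information across $K$ at input law $q$, and write $\ip f\mu=\int f\,d\mu$. Let $\mu_1,\bar\mu_1,\mu_2,\bar\mu_2$ be the laws of the posterior of $X$ given $W_1$, $(U,W_1)$, $W_2$ and $(V,W_2)$. Then
\begin{equation}\label{eq:post}
R(a,K)=\tfrac12I_Y(p)+\tfrac12I_Z(p)+\tfrac12\ip{I_Y-I_K}{\mu_1-2\bar\mu_1}+\tfrac12\ip{I_Z-I_K}{\mu_2-2\bar\mu_2}.
\end{equation}
The four laws have mean $p$, and $\mu_j\preceq\bar\mu_j$ in the convex order, which corresponds to degradedness \cite{bla53}. Let $\mathcal A$ be the weakly compact set of all quadruples with these properties. Its finitely supported members come from tuples. They are dense, as one sees by quantizing a martingale coupling. Hence $J_K=\max_{a\in\mathcal A}R(a,K)$.

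\begin{lemma}\label{le:up}
For every symmetric $T$, $\Cc(T)\le J(T)$.
\end{lemma}
\begin{IEEEproof}
Take auxiliaries $(W,U,V)$ for $T\times T'$, where $T'$ has outputs $(Y',Z')$. Set $W_1=(W,Y')$ and $W_2=(W,Z')$. The chain rule gives
\begin{align*}
m(W,U,V;YY',ZZ')-m(W,U,V;Y',Z')&\le r_1(Y)+r_2(Z),\\
m((W,K),U,V;Y',Z')-m(W,U,V;Y',Z')&=r_1(K)+r_2(K)-I(W,U,V;K).
\end{align*}
Since $I(W,U,V;K)\le I(X;K)$, we get $M(T\times T')\le M(T')+J_K$ for every $T'$. Applying this $n$ times gives $M(T^n\times T'^n)\le M(T'^n)+nJ_K$. Divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

A tuple is \emph{mirrored} if $p(\bar x)=p(x)$ and $(U,W_1)$ given $x$ has the law of $(V,W_2)$ given $\bar x$. It is \emph{nested} if there is a channel $X\to G$ such that $W_1$ and $W_2$ are degraded versions of $G$, while $G$ is a degraded version of both $(U,W_1)$ and $(V,W_2)$.

\begin{lemma}\label{le:low}
If $T$ is symmetric and the tuple $a$ is mirrored and nested, then $\Cc(T)\ge\inf_KR(a,K)$.
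\end{lemma}

The proof uses three claims. Restrict the input alphabet $\X$ to the support of $p$. Write $A=W_1$, $\bar A=(U,W_1)$, $B=W_2$, $\bar B=(V,W_2)$, and regard these as memoryless channels from $X$. For any law of $X^n$ put
\[
\Phi(X^n)=H(X^n)-H(\bar A^n)-H(\bar B^n)+\tfrac12H(A^n)+\tfrac12H(B^n).
\]
For one letter with law $q$ we write $\Phi(q)$. Let $\pi=\sup_K[r_1(K)+r_2(K)-I(X;K)]$.

\begin{claim}\label{cl:tens}
There is a positive pmf $\beta$ with $\beta(\bar x)=\beta(x)$ such that, for every $n$ and every law of $X^n$,
\[
\Phi(X^n)+\sum_i\E\log\beta(X_i)\le n(\Phi_0+\pi),\qquad\text{where }\Phi_0=\Phi(p)+\E_p\log\beta(X).
\]
\end{claim}
\begin{IEEEproof}
For $X\sim p$ we have $\E\Phi(P_{X|K})-\Phi(p)=r_1(K)+r_2(K)-I(X;K)$. So the upper concave envelope of $\Phi$ at $p$ is $\Phi(p)+\pi$. Take a supergradient of the envelope there, average it with its mirror image, and add a constant to write it as $-\log\beta$. This proves the case $n=1$.

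For general $n$, write $\Phi(X^n)$ as
\[
[H(X^n)-H(\bar A^n)]-[H(\bar B^n)-H(G^n)]-\tfrac12[H(G^n)-H(A^n)]-\tfrac12[H(G^n)-H(B^n)].
\]
By the Csisz\'ar sum lemma, each bracket is a sum over $i$ of the same difference for letter $i$. The conditioning variables are, respectively,
\[
(\bar A^{i-1},X_{i+1}^n),\quad(G^{i-1},\bar B_{i+1}^n),\quad(G^{i-1},A_{i+1}^n),\quad(G^{i-1},B_{i+1}^n).
\]
Each difference is concave in the law of $X_i$, because its second channel is a degraded version of its first. The variable $\Omega_i=(G^{i-1},X_{i+1}^n)$ is less informative than the first conditioning variable and more informative than the other three. Hence $\Phi(X^n)\le\sum_i\E\Phi(P_{X_i|\Omega_i})$, and the case $n=1$ applies.
\end{IEEEproof}

Let $\F$ be the field of odd prime order $Q$. The next claim says that the sender cannot cancel interference that enters through a random map unknown to it. The same effect underlies the converse in \cite{dj16}.

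\begin{claim}\label{cl:mask}
Let $\Gamma_1,\dots,\Gamma_n:\mathcal E\to\F$ be independent uniformly random maps, independent of $(D,E^n,P^n)$. Let $O_i=P_i+\Gamma_i(E_i)$. Then
\[
H(O^n|\Gamma^n,D)\ge H(E^n|D)-n|\mathcal E|/Q.
\]
\end{claim}
\begin{IEEEproof}
Let $n=1$ and fix the value of $D$. For fixed $(e,s)$, the probability $\Pr(O=s+\Gamma(e)\,|\,\Gamma)$ has mean at most $\Pr(E=e)+1/Q$. Jensen's inequality gives
\[
H(O|\Gamma)\ge-\sum_e\Pr(E=e)\log\bigl(\Pr(E=e)+1/Q\bigr)\ge H(E)-|\mathcal E|/Q.
\]
For general $n$, use this to replace $O_i$ by $E_i$ one letter at a time, conditioning on all the other letters.
\end{IEEEproof}

For $S_j=(u_j,v_j,w_j)\in\F^3$ let $\sigma(S_1,S_2)=u_1v_2-v_1u_2+w_1-w_2$. This is a version of the inner product extractor \cite{cg88}, and it changes sign when its arguments are swapped. By distributing the pairs $\{s,-s\}$, choose disjoint sets $\F_x\subset\F$ with $\F_{\bar x}=-\F_x$ and $\beta_Q(x):=|\F_x|/Q\to\beta(x)$ as $Q\to\infty$.

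\begin{claim}\label{cl:ext}
There are positive numbers $\eta=\eta(Q)\to0$ with the following property. For large $Q$ and every $n$, if $\sigma(S_{1i},S_{2i})\in\F_{x_i}$ almost surely for all $i$, then
\[
I(S_1^n;S_2^n)\ge-\sum_i\log\beta_Q(x_i)-\eta\bigl[n+6n\log Q-H(S_1^n)-H(S_2^n)\bigr].
\]
\end{claim}
\begin{IEEEproof}
First let $n=1$, $b=\beta_Q(x)$ and $D_j=3\log Q-H(S_j)$. By data processing, $I(S_1;S_2)\ge-\log\omega$, where $\omega$ is the probability that $\sigma\in\F_x$ under the product of the marginals. Let $\rho_j$ be the density of $S_j$ relative to the uniform law. Since $t\log t\ge-1$,
\[
\Pr\bigl(\rho_j(S_j)>\sqrt Q\bigr)\le2(D_j+1)/\log Q.
\]
The truncated density $\rho_j1\{\rho_j\le\sqrt Q\}$ has mean at most $1$ and mean square at most $\sqrt Q$.

Expand the kernel $1\{\sigma\in\F_x\}$ in the additive characters $\chi(\sigma)$. The coefficients have modulus at most $b$. Different characters act on orthogonal subspaces, distinguished by the frequency in $w_j$. For nontrivial $\chi$, the $Q^2\times Q^2$ matrix $\chi(u_1v_2-v_1u_2)/Q$ is unitary. So the nonconstant part of the kernel has norm at most $b/Q$ on $L^2$ of the uniform law. Therefore
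\[
\omega\le b(1+Q^{-1/2})+2(D_1+D_2+2)/\log Q .
\]
This proves the case $n=1$ with $\eta=Q^{-1/2}+4/(\min_x\beta_Q(x)\log Q)$.

The assertion is a lower bound on $(1-\eta)[H(S_1^n)+H(S_2^n)]-H(S_1^n,S_2^n)$. For $\eta\le1$, this quantity is at least the sum of its one-letter versions conditioned on $(S_1^{i-1},S_2^{i-1})$. The general case follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{le:low}]
\emph{The partner.} Identify the common alphabet of $A$ and $B$ with $\mathbb Z_N$. An input of $T'$ consists of $S_1,S_2\in\F^3$, a key $\kappa=(\kappa_1,\kappa_2)\in\mathbb Z_N^2$, and $P_1,P_2\in\F$. We require $\sigma(S_1,S_2)\in\bigcup_x\F_x$ and define $X$ by $\sigma(S_1,S_2)\in\F_X$. The channel draws $\bar A$ and $\bar B$ from $X$, draws two uniformly random maps $\Gamma_1,\Gamma_2$ with values in $\F$, and outputs
\begin{align*}
Y'&=\bigl(\Gamma_1,\ S_1,\ A+\kappa_1,\ P_1+\Gamma_1(\kappa_1,\kappa_2,\bar A)\bigr),\\
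Z'&=\bigl(\Gamma_2,\ S_2,\ B+\kappa_2,\ P_2+\Gamma_2(\kappa_2,\kappa_1,\bar B)\bigr).
\end{align*}
Exchanging the subscripts $1$ and $2$ in the input sends $X$ to $\bar X$, so $T'$ is symmetric. The maps are independent of the input. All entropies below are conditioned on them.

\emph{Converse for $T'$.} Consider $n$ uses and omit the superscript $n$. Each of $H(Y')$ and $H(Z')$ is at most $n(4\log Q+\log N)$. Conditioning on the common auxiliary gives
\[
M(T'^n)\le n(4\log Q+\log N)+\sup g,
\]
\[
g=\tfrac12H(Y')+\tfrac12H(Z')-H(Y'|U')-H(Z'|V')-I(U';V'),
\]
where the supremum is over all joint laws of $(U',V')$ and the input. Let $\hat U=(U',S_1,\kappa)$ and $\hat V=(V',S_2,\kappa)$. Below, $o(1)$ tends to zero as $Q\to\infty$, uniformly in $n$ and in the law. We have
\begin{align*}
H(Y')&\le n\log Q+H(\kappa)+H(S_1|\kappa)+H(A|\kappa),\\
H(Y'|U')&\ge H(S_1,\kappa|U')+H(\bar A|\hat U)-n\,o(1),
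\end{align*}
the second by Claim \ref{cl:mask} with $D=(U',S_1)$. The corresponding bounds hold for $Z'$. Also
\[
I(U';V')+H(S_1,\kappa|U')+H(S_2,\kappa|V')\ge I(\hat U;\hat V)=H(\kappa)+I(\hat U;\hat V|\kappa).
\]
The terms $H(\kappa)$ cancel. So $g-n\log Q-n\,o(1)$ is at most the average, over the conditional laws given $\kappa$, of
\begin{equation}\label{eq:br}
\tfrac12\bigl[H(S_1)+H(S_2)+H(A)+H(B)\bigr]-H(\bar A|\hat U)-H(\bar B|\hat V)-I(\hat U;\hat V).
\end{equation}
By data processing, $H(\bar A|\hat U)\ge H(\bar A)-I(\hat U;X)$ and $H(\bar B|\hat V)\ge H(\bar B)-I(\hat V;X)$. Furthermore
\[
I(\hat U;X)+I(\hat V;X)-I(\hat U;\hat V)=I(\hat U,\hat V;X)-I(\hat U;\hat V|X)\le H(X)-I(S_1;S_2|X).
\]
Apply Claim \ref{cl:ext} for each value of $X$, and use $H(S_j|X)\ge H(S_j)-n\log|\X|$. Then \eqref{eq:br} is at most
\[
\Phi(X^n)+\sum_i\E\log\beta_Q(X_i)+(\tfrac12-\eta)[H(S_1)+H(S_2)]+6\eta n\log Q+n\,o(1).
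\]
For $\eta\le\frac12$, the third and fourth terms add up to at most $3n\log Q$. Claim \ref{cl:tens} now gives
\begin{equation}\label{eq:conv}
C(T')\le8\log Q+\log N+\Phi_0+\pi+o(1).
\end{equation}

\emph{A code for $T\times T'$.} Draw $X\sim p$, and use it as the input of $T$. Given $X$, draw $(S_1,S_2)$ uniformly subject to $\sigma\in\F_X$. Let $\kappa,P_1,P_2$ be uniform and independent of each other and of $(S_1,S_2)$. Take the auxiliaries $W'=\kappa$, $U'=(S_1,P_1)$, $V'=(S_2,P_2)$. Each $S_j$ alone is uniform and independent of $X$, so
\begin{align*}
H(Y,Y')&=H(Y)+4\log Q+\log N, & H(Y,Y'|W')&=H(Y,A)+4\log Q,\\
H(Y,Y'|U',W')&\le H(Y,\bar A), & I(U';V'|W')&=-H(X)-\E\log\beta_Q(X).
\end{align*}
The corresponding relations hold at the other receiver. Since $r_1(Y)=\frac12H(Y)+\frac12H(Y|A)-H(Y|\bar A)$, we obtain
\begin{equation}\label{eq:ach}
C(T\times T')\ge M(T\times T')\ge8\log Q+\log N+\Phi_0+r_1(Y)+r_2(Z)-o(1).
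\end{equation}
Subtract \eqref{eq:conv} and let $Q\to\infty$.
\end{IEEEproof}

\section{Two receiver broadcast channel used alone}\label{se:alone}

A partner can give the two receivers different side information. Without one, both $W_1$ and $W_2$ are built from other uses of the same channel. They must then nearly agree when most of those uses are observed through $K$. The next lemma exploits this, and does not need symmetry.

\begin{lemma}\label{le:alone}
Let $T$ be a broadcast channel and $K$ an auxiliary receiver. Assume:
\begin{enumerate}
\item[(i)] No maximizer of $R(\cdot,K)$ on $\mathcal A$ has $\mu_1=\mu_2$.
\item[(ii)] There are $\gamma>0$ and, for all small $w>0$, auxiliary receivers $K^\pm$ such that $I_{K^+}(q)-I_{K^-}(q)+\gamma w\|q\|^2$ is concave. As $w\to0$, $I_{K^\pm}\to I_K$ uniformly and $J_{K^\pm}\le J_K+o(w)$.
\end{enumerate}
Then $C(T)<J_K$.
\end{lemma}
\begin{IEEEproof}
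Take a code of length $n$ with independent messages $M_1,M_2$, and let $p$ be its average input law. For a channel $L$ put
\[
f_0(L)=\tfrac1nI(X^n;L^n),\qquad f_j(L)=\tfrac1nI(X^n;L^n|M_j),\quad j=1,2.
\]
By Fano's inequality it suffices to bound $\Sigma=f_0(Y)-f_1(Y)+f_0(Z)-f_2(Z)$, uniformly in the code. Let $K_s=(1-s)K^-+sK^+$ for $s\in[0,1]$. Independence of the messages gives $f_0(K_s)\le f_1(K_s)+f_2(K_s)$. Hence
\[
\Sigma\le\tfrac12I_Y(p)+\tfrac12I_Z(p)+\bigl[\tfrac12f_0-f_1\bigr]_{K_s}^{Y}+\bigl[\tfrac12f_0-f_2\bigr]_{K_s}^{Z}.
\]
We use the Csisz\'ar sum lemma in differential form. If $L_t=(1-t)L+tL'$, then
\begin{equation}\label{eq:diff}
\tfrac{d}{dt}f_0(L_t)=\E\,(I_{L'}-I_L)(\xi),
\end{equation}
where $\xi$ is the posterior of $X_i$ given the outputs of $L_t$ at all other times, and $i$ is uniform. To see this, give each letter its own parameter $t_i$ and apply the chain rule with letter $i$ last. The same formula holds for $f_j$, with $M_j$ added to the conditioning. Using \eqref{eq:post}, we get
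\begin{equation}\label{eq:int}
\Sigma\le\int_0^1\!\!\int_0^1R(a_{s,t},K_s)\,ds\,dt .
\end{equation}
Here $a_{s,t}\in\mathcal A$ takes $(\mu_1,\bar\mu_1)$ from the channel $(1-t)K_s+tY$, and $(\mu_2,\bar\mu_2)$ from $(1-t)K_s+tZ$. The integrand is everywhere at most $\max(J_{K^+},J_{K^-})\le J_K+o(w)$.

We next show that $\mu_1$ and $\mu_2$ are close for small $t$ and most $s$. Averaging over $s$ plays the role of the random perturbation in \cite{mon08}. Fix $t$, and let $\emptyset$ be the channel with constant output. For $L\in\{Y,Z,\emptyset\}$ let $F_L(s)=f_0((1-t)K_s+tL)$, and let $\xi_L$ be the corresponding posterior. Couple the three by using the same mixture indices and the same outputs of $K_s$. Then $\xi_\emptyset$ is a conditional expectation of $\xi_Y$. By \eqref{eq:diff} and the strong concavity in (ii),
\[
F_\emptyset'(s)-F_Y'(s)\ge(1-t)\gamma w\,\E\|\xi_Y-\xi_\emptyset\|^2 .
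\]
Also $0\le F_Y-F_\emptyset\le t\log|\X|$. The same holds for $Z$. Integrating in $s$ gives, for $t\le\frac12$,
\begin{equation}\label{eq:close}
\int_0^1\E\|\xi_Y-\xi_Z\|^2ds\le\frac{8t\log|\X|}{\gamma w}.
\end{equation}

By (i) and compactness there are $\delta,\epsilon>0$, depending only on $T$ and $K$, such that $R(a,K)\le J_K-2\epsilon$ whenever $\mu_1$ and $\mu_2$ have a coupling with mean square distance at most $\delta$. For small $w$, such an $a$ has $R(a,K_s)\le J_K-\epsilon$. Let $\tau=\delta\gamma w/(16\log|\X|)$. For $t\le\tau$, \eqref{eq:close} shows that $a_{s,t}$ is of this kind for at least half of all $s$. So \eqref{eq:int} gives $\Sigma\le J_K+o(w)-\epsilon\tau/2$. Since $\tau$ is proportional to $w$, this is below $J_K$ for small fixed $w$.
\end{IEEEproof}

\section{The binary skew-symmetric channel}\label{se:bssc}

We identify a law on $\{-1,1\}$ with its mean $x\in[-1,1]$. For a symmetric channel with $\bar x=-x$ we have $I_Y(x)=I_Z(-x)$. Put
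\[
d(x)=\tfrac12\bigl(I_Z(x)-I_Z(-x)\bigr),\qquad d_{\max}=\max_x|d(x)|.
\]
A mirrored quadruple is given by $(\mu,\bar\mu)=(\mu_2,\bar\mu_2)$, with mean zero. The other two laws are the reflections $\mu^*$ and $\bar\mu^*$.

The binary symmetric channel with crossover probability $(1-r)/2$ has
\[
I_r(x)=\sum_{k\ge1}\frac{r^{2k}(1-x^{2k})}{2k(2k-1)},\qquad F_r(x):=-I_r''(x)=\frac{r^2}{1-r^2x^2}.
\]
Call $K$ \emph{even} if $I_K=\int I_r\,d\nu(r)$ for a law $\nu$ on $[0,1]$. For mirrored $a$, replacing any $K$ by its equal mixture with its mirror image leaves $R(a,K)$ unchanged and makes $K$ even. For even $K$,
\begin{equation}\label{eq:even}
R(a,K)=I_Z(0)+\ip{I_Z}{\mu-2\bar\mu}-\int\psi\,d\nu,\qquad\psi(r)=\ip{I_r}{\mu-2\bar\mu}.
\end{equation}

For laws of mean zero, the convex order is the pointwise order of the functions $y\mapsto\E(\xi-y)^+$, or equivalently of $y\mapsto\E(y-\xi)^+$. The maximum of two such functions is again one, so $\mu$ and $\mu^*$ have a least upper bound. Using it to define $G$, we see that
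\begin{equation}\label{eq:nest}
\text{a mirrored tuple with }\mu^*\preceq\bar\mu\text{ is nested.}
\end{equation}

\begin{claim}\label{cl:chain}
Every symmetric binary input channel with $d_{\max}>0$ has $\Cc(T)>I_Z(0)+d_{\max}$.
\end{claim}
\begin{IEEEproof}
Label the inputs so that $d(x_0)=d_{\max}$ with $0<x_0<1$. Take $\rho$ slightly above $\frac12$, and define $\rho'<\rho$ by $\rho(1+x_0)+\rho'(1-x_0)=1$. Let
\[
\mu=\rho\,\delta_{x_0}+\rho'\delta_{-x_0}+x_0(\rho-\rho')\delta_{-1}.
\]
Let $\bar\mu$ have mean zero, with mass $(\rho+\rho')/2$ at $-x_0$ and the rest at $\pm1$. Splitting the atom of $\mu$ at $x_0$ among $-x_0$ and $\pm1$ shows that $\mu\preceq\bar\mu$. The law $\mu^*$ has more mass at $-x_0$ than $\bar\mu$ does. Splitting the excess and all other mass between $\pm1$ shows that $\mu^*\preceq\bar\mu$.

Even functions that vanish at $\pm1$ integrate to zero against $\mu-2\bar\mu$. So $R(a,K)=I_Z(0)+2\rho\,d_{\max}$ for every $K$. Apply Lemma \ref{le:low}.
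\end{IEEEproof}

\begin{remark}
For binary inputs, $I(U;Y)+I(V;Z)-I(U;V)\le\max\{I(X;Y),I(X;Z)\}$ \cite{gjnw13}. Hence $M(T)\le I_Z(0)+d_{\max}$. By \eqref{eq:conv} and \eqref{eq:ach}, each channel in Claim \ref{cl:chain} has a symmetric partner with $M(T\times T')>M(T)+M(T')$. The local tensorization of \cite{nai20} therefore has no global counterpart.
\end{remark}

From now on $T=T_\theta$. With $k_0=2/\theta-1>1$ we have $-I_Z''=1/N$, where $N(x)=(1-x)(k_0+x)$. The function $d$ is strictly concave on $[0,1]$ and vanishes at both ends, so $d>0$ on $(0,1)$.

For an even $K$ let $e=I_K-I_Z$, let $\hat e$ be its upper concave envelope, and let $\varphi=2\hat e-e$.

\begin{claim}\label{cl:shape}
For every even $K$ there are $-1\le x_1\le x_2\le1$ such that $e$ is strictly concave on $[-1,x_2]$ and strictly convex on $[x_2,1]$, and $\hat e>e$ exactly on $(x_1,1)$. The maximizer of $R(\cdot,K)$ is unique and mirrored. Its $\mu$ is either $\delta_0$, or has one atom in $[-1,x_1]$ and one in $[x_2,1]$. Its $\bar\mu$ is obtained by splitting the mass of $\mu$ in $(x_1,1)$ between $x_1$ and $1$.
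\end{claim}
\begin{IEEEproof}
The sign of $e''$ is that of $1-u$, where $u=N\int F_r\,d\nu$. Since $F_r'=2xF_r^2$, at a point where $u=1$ we have
\[
u'=N'/N+2xN\textstyle\int F_r^2\,d\nu.
\]
If $x\le0$, use $\int F_r^2d\nu\ge N^{-2}$ to get $u'\le(1-k_0)/N<0$. If $x>0$, use $F_r\le1/(1-x^2)$ to get $u'\le1/(k_0+x)-1/(1+x)<0$. So $u$ meets $1$ at most once, and downwards. This gives the shape of $e$, and shows that $\hat e$ replaces $e$ by a chord on an interval $[x_1,1]$.

Consider \eqref{eq:post} at input mean $x$. Optimizing first over the $\bar\mu_j$ and then over the $\mu_j$ gives
\[
\tfrac12\bigl[I_Z(x)+I_Z(-x)+\hat\varphi(x)+\hat\varphi(-x)\bigr],
\]
where $\hat\varphi$ is the upper concave envelope of $\varphi$. This is even and strictly concave, so the optimal mean is $0$ and $J_K=I_Z(0)+\hat\varphi(0)$.

An optimal $\mu_2$ is supported where $\varphi$ touches a supporting line of $\hat\varphi$ at $0$. Now $\varphi$ is strictly concave on $[-1,x_1]$ and on $[x_2,1]$, and strictly convex in between. So there is at most one contact point in each outer interval, and no other. This determines $\mu_2$, and then $\bar\mu_2$. The same argument applies to the reflections of $\mu_1$ and $\bar\mu_1$.
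\end{IEEEproof}

The map $\nu\mapsto J_K$ is weakly continuous. Fix a minimizer $\nu$, the corresponding $K$, and the maximizer $a^\circ=(\mu,\bar\mu)$ of $R(\cdot,K)$. Suppose that $K_w$ are even and $I_{K_w}=I_K+w\Lambda+o(w)$ uniformly. By uniqueness their maximizers converge to $a^\circ$, and so
\begin{equation}\label{eq:dan}
J_{K_w}=J_K-w\ip{\Lambda}{\mu-2\bar\mu}+o(w).
\end{equation}
Taking $\Lambda=I_r-I_K$ shows that $\nu$ is supported on the maximizers of $\psi$. By \eqref{eq:even},
\begin{equation}\label{eq:saddle}
\inf_{K'}R(a^\circ,K')=J_K=J(T),
\end{equation}
where the infimum is over all auxiliary receivers.

\begin{claim}\label{cl:two}
We have $x_1=-c$ with $0<c<1$, and $\mu$ has two atoms, $-\alpha$ and $b$, with $\alpha>b>0$.
\end{claim}
\begin{IEEEproof}
Take $K'=\frac12Y+\frac12Z$ in \eqref{eq:saddle}. Lemma \ref{le:up} and Claim \ref{cl:chain} give
\begin{equation}\label{eq:big}
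\ip{d}{\mu-2\bar\mu}>d_{\max}.
\end{equation}
If $x_1=-1$, then $\ip d{\bar\mu}=0$. If $x_1\ge0$, then $\mu$ and $\bar\mu$ agree on $[-1,0)$. In both cases the left side of \eqref{eq:big} is at most $\ip{|d|}{\mu}$, a contradiction. So $0<c<1$. In particular $\nu$ is neither $\delta_0$ nor $\delta_1$, since these make $e$ convex and concave respectively. Thus $\psi$ has a maximizer $r>0$.

Suppose that $\mu=\delta_0$. Then $\bar\mu=(\delta_{-c}+c\delta_1)/(1+c)$ and
\[
(1+c)\psi'(r)=2c\artanh(cr)-(1-c)\artanh r.
\]
The ratio $\artanh(cr)/\artanh r$ decreases strictly to $0$, because the ratios $c^{2k+1}$ of the series coefficients do. Hence $\nu=\delta_r$ for an $r\in(0,1)$ with $\psi'(r)=0$. Put $z=r^2$ and $L(t)=\int_0^t(1-zy^2)^{-1}dy$. Then
\begin{equation}\label{eq:stat}
2cL(c)=(1-c)L(1).
\end{equation}
Since $0$ is a contact point and $0>x_1$, we have $x_2\le0$, that is, $z\le1/k_0$. The chord of $e$ is tangent at $-c$, so $\int_{-c}^1(1-y)e''(y)\,dy=0$. Therefore
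\[
\int_{-c}^1\frac{z(1-y)}{1-zy^2}\,dy=\int_{-c}^1\frac{dy}{k_0+y}\ge\int_{-c}^1\frac{z\,dy}{1+zy},
\]
which rearranges to
\begin{equation}\label{eq:contra}
\int_0^1\frac{y}{1+zy}\,\frac{dy}{1-zy^2}\le\int_0^c\frac{y}{1-zy}\,\frac{dy}{1-zy^2}.
\end{equation}
By Chebyshev's integral inequality, the left side is at least $L(1)\int_0^1\frac{y}{1+y}dy=(1-\log2)L(1)$. The right side is $L(c)$ times the mean of $y/(1-zy)$ under the density proportional to $(1-zy^2)^{-1}$ on $[0,c]$. This mean increases with $z$, and at $z=1$ it equals
\[
\frac{c}{2(1-c)\artanh c}-\frac12\le\frac{c}{2(1-c)}.
\]
By \eqref{eq:stat}, the right side of \eqref{eq:contra} is thus at most $L(1)/4$. This is impossible, because $1-\log2>1/4$.

So $\mu=(b\,\delta_{-\alpha}+\alpha\,\delta_b)/(\alpha+b)$ with $\alpha\ge c$ and $b>0$, and
\[
(\alpha+b)\psi(r)=\alpha I_r(b)-bI_r(\alpha)-\frac{2\alpha(1-b)}{1+c}I_r(c).
\]
For $r>0$, $I_r(x)/x$ is strictly decreasing on $(0,1]$. The case $\alpha=b=1$ is excluded by \eqref{eq:big}. In any other case with $\alpha\le b$, we get $\psi(r)<0=\psi(0)$ for all $r>0$. This contradicts the existence of a maximizer $r>0$.
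\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
\emph{The equality.} We check that $\mu^*\preceq\bar\mu$. For $y\le0$, since $\alpha>b$,
\[
\E_{\mu^*}(y-\xi)^+=\frac{\alpha(y+b)^+}{\alpha+b}\le\frac{b(y+\alpha)^+}{\alpha+b}=\E_\mu(y-\xi)^+\le\E_{\bar\mu}(y-\xi)^+.
\]
For $0\le y\le1$, since the only positive atom of $\bar\mu$ is $1$,
\[
\E_{\mu^*}(\xi-y)^+=\frac{b(\alpha-y)^+}{\alpha+b}\le(1-y)\E_\mu\xi^+\le(1-y)\E_{\bar\mu}\xi^+=\E_{\bar\mu}(\xi-y)^+.
\]
By \eqref{eq:nest}, $a^\circ$ is nested. Lemmas \ref{le:up} and \ref{le:low} and \eqref{eq:saddle} give $\Cc(T)=J(T)$.

\emph{The strict inequality.} We apply Lemma \ref{le:alone}. Condition (i) holds because $\alpha\ne b$. For (ii) there are two cases.

If $\nu=\delta_r$, then $0<r<1$. Let $K^\pm$ correspond to $\delta_{r\pm w}$. Then $-(I_{K^+}-I_{K^-})''\ge4rw$.

Otherwise let $d\nu^\pm=(1\pm w(r-\E_\nu r))\,d\nu$. Since $F_r-r^2$ is nondecreasing in $r$,
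\[
-(I_{K^+}-I_{K^-})''=2w\,\mathrm{Cov}_\nu(r,F_r)\ge2w\,\mathrm{Cov}_\nu(r,r^2)>0 .
\]

In both cases $I_{K^\pm}=I_K\pm w\Lambda+o(w)$ for some $\Lambda$. As $\nu$ is a minimizer, the linear term in \eqref{eq:dan} vanishes, and $J_{K^\pm}=J_K+o(w)$. Hence $C(T)<J_K=J(T)$.

\emph{The value at $\theta=\frac12$.} We now work in bits, so $I_Z(0)=0.311278$ to six places. For the lower bound take
\[
\mu=0.4\,\delta_{-0.75}+0.6\,\delta_{0.5},\qquad\bar\mu=0.4\,\delta_{-0.75}+\tfrac5{26}\delta_{-0.56}+\tfrac{53}{130}\delta_1.
\]
Then $\ip{I_Z}{\mu-2\bar\mu}>0.05958$. In the series for $\psi$, every coefficient after the first is negative. With $z=r^2$,
\[
\psi\le0.007935z-0.00694z^2-0.00533z^3-0.00368z^4<0.00165 .
\]
By \eqref{eq:even}, $J>0.3692$.

For the upper bound take $\nu=\delta_{0.62}$, for which $x_2=0.199\ldots$. Three tangent lines of $e$ have the following values, rounded to five places.
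\[
\begin{array}{c|r|r|r}
&\text{tangent at}&\text{value at }-1&\text{value at }1\\\hline
\ell_1&-0.5547&0.03196&0.00003\\
\ell_2&-0.767&0.01097&0.10506\\
\ell_3&0.526&0.05290&-0.10509
\end{array}
\]
Since $\ell_1(1)>0=e(1)$, the shape of $e$ gives $\hat e\le\ell_1$. So $\varphi\le2\ell_1-\ell_3$ on $[x_2,1]$. Also $\varphi\le\ell_2$ on $[-1,x_1]$, and $\varphi$ is convex in between. The line with values $0.01104$ at $-1$ and $0.10517$ at $1$ lies above both $\ell_2$ and $2\ell_1-\ell_3$, and hence above $\varphi$. Thus $J\le I_Z(0)+0.05811<0.3694$.
\end{IEEEproof}

\section{Conclusion}

For the binary skew-symmetric channel, the outer bound $J$ is the exact rate that the channel can add to a symmetric partner, and it is not achievable by the channel alone. In particular, the sum capacity is strictly superadditive with this channel as one factor.

Two questions remain open. The sum capacity of $T_\theta$ itself is unknown, and we have not given an explicit size for the gap $J-C$. We also do not know whether $\Cc=J$ for symmetric channels whose optimal auxiliaries are not nested.

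\end{document}
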